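# Online Learning with Known Moments for the Multi-Period Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A newsvendor can base his orders on past demands, or on statistics supplied in advance. O'Neil and Chaudhary compared these two approaches, giving the second the true mean and standard deviation of the sequence to come. We ask what such perfect information is worth to a vendor who also learns. Suppose he is told the first $k$ moments of an otherwise arbitrary sequence of $t$ demands. We prove that, for every $k=o(t)$, this multiplies his minimax regret against the best fixed order by
$$(1+o(1))\tanh\Big(\frac{\ln t}{2k}\Big).$$
Thus a bounded number of moments is asymptotically worthless in the worst case, and it takes about $\log_3 t$ of them to halve the regret. With $\sqrt t$ moments the regret is $\Theta(\log t)$, although learning alone and the moments alone each give $\Theta(\sqrt t)$. We also find the sharp regret for a given mean and standard deviation.

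## 1 Introduction

A vendor of perishable goods buys at unit cost $c>0$ and sells at unit price $r>c$. In each of $t$ periods he orders a quantity $x_j$, then observes a real demand $d_j\in[m,M]$, and earns $r\min\{d_j,x_j\}-cx_j$.

The classical way to choose the orders starts from a description of the demand. Scarf's rule [13], for instance, turns a mean and a standard deviation into one quantity that is ordered in every period. Online learning needs no such description. It adjusts the orders as demands arrive, and is judged against STOPT, the best single order in hindsight. We call STOPT's total profit minus an algorithm's total profit the *excess regret* of the algorithm.

O'Neil and Chaudhary [10] set these approaches against each other. In several of their experiments the classical rules receive the actual mean and standard deviation of the sequence about to be played, while the learning algorithms receive neither. The learners still perform comparably.

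That comparison leaves out a learner who is given the same information. Such a learner might be expected to do far better. The usual $\sqrt t$ lower bound comes from not knowing how the totals of a random sequence will turn out, and moments are totals. Indeed, if all demands equal $m$ or $M$, as in the usual lower bound and in one experiment of [10], the mean alone reveals STOPT's order.

## 2 Goals of This Paper

Suppose an algorithm knows $t,c,r,m,M$ and is told the exact moments
$$\frac1t\sum_{j=1}^t d_j^{\,l},\qquad l=1,\dots,k,$$
before the first period. Let $V(t,k)$ be the smallest worst-case expected excess regret that such an algorithm can guarantee. Algorithms may be randomized, and the sequence is fixed in advance. In all asymptotic statements $c,r,m,M$ are fixed and $t\to\infty$.

Our main goal is to determine $V(t,k)$, including its leading constant, for all $k=o(t)$. We also treat a particular announced mean and standard deviation, and measure what is lost by using moments without learning. Section 4 states the results and Section 5 compares them. The proofs are in the appendices.

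## 3 Related Work

### The Newsvendor Problem

Scarf [13] maximized worst-case expected profit given two moments, and Perakis and Roels [11] studied minimax regret under partial information. Cristi, Russo and Zhang [3] recently showed that for unbounded demand even the full moment sequence gives no approximation guarantee. These newsvendor results concern a single order, with no learning.

### Learning from Experts

Expert algorithms for the adversarial newsvendor appear in [10] and [9], and online gradient descent [16] has excess regret $O(\sqrt t)$. Cover [2] solved the binary prediction game exactly. We combine his strategy with the standard decomposition of the newsvendor loss into threshold losses; see [4], and [1] for a related use with i.i.d. demands. Rakhlin, Sridharan and Tewari [14] give a general framework for constrained adversaries. We know of no earlier analysis of the game with announced moments.

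### Moments and Approximation

Distributions on an interval that share $k$ moments are within Wasserstein distance $O(1/k)$, and this is tight (Kong and Valiant [8]). Together with the learning bounds, this gives $V(t,k)=O(\min\{\sqrt t,\,t/k\})$, the best previous bound known to us.

Eremenko and Yuditskii [5] found the asymptotic error of polynomial approximation to the sign function on $[-1,-g]\cup[g,1]$. For fixed $g$, its exponential rate in the degree is $\operatorname{artanh}g$, which is the source of our hyperbolic tangent. We also need shrinking and off-center gaps, so we prove the required estimates directly. To turn measures into sequences of exactly $t$ demands we use a quadrature theorem of Kane [6].

## 4 Algorithms

Write $q=(r-c)/r$ and
$$B_t=\mathbb E\,(qt-\mathrm{Bin}(t,q))_+=\tfrac12\,\mathbb E\,|\mathrm{Bin}(t,q)-qt|.$$
Then $B_t\le\frac12\sqrt{q(1-q)t}$, and the central limit theorem gives $B_t\sim\sqrt{q(1-q)t/(2\pi)}$.

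### STOPT

STOPT orders a $q$-quantile of the demands. Think of an order as a stack of thin layers. The layer at height $z$ is worth stocking if the fraction $F(z)$ of demands that are at most $z$ is below $q$.

### COVER

This algorithm runs Cover's strategy on every layer and orders the total amount stocked. Its excess regret is at most $r(M-m)B_t$. Independent demands, equal to $m$ with probability $q$ and to $M$ otherwise, force this much in expectation. So Cover's argument gives the baseline
$$V(t,0)=r(M-m)B_t\sim(M-m)\sqrt{\frac{c(r-c)t}{2\pi}}.$$

### LAYER

The announced moments confine $F(z)$ between the classical Chebyshev–Markov bounds [7]. LAYER uses these bounds to choose, for each layer, the safest of three options: always stock it, never stock it, or run Cover's strategy on it. The algorithm is deterministic and is defined in Appendix A.

**Theorem 4.1.** *If $k=k(t)\ge1$ and $k=o(t)$, then*
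$$V(t,k)=(1+o(1))\,(M-m)\sqrt{\frac{c(r-c)t}{2\pi}}\;\tanh\Big(\frac{\ln t}{2k}\Big).$$
*LAYER attains the upper bound.*

A layer has to be learned only if the moments allow $F(z)$ to lie about $t^{-1/2}$ away from $q$ on both sides. Appendix A shows that, up to a factor $1+o(1)$, such layers fill at most a fraction $\tanh(\ln t/2k)$ of the range.

For the lower bound, an adversary tosses a coin between two demands for all but $o(t)$ periods. He uses the remaining periods to restore all $k$ moments exactly, without canceling the imbalance of the tosses or letting the vendor win back his losses. Appendix B shows how.

The worst case in Theorem 4.1 includes the choice of the announced values. A small standard deviation does help.

**Theorem 4.2.** *Given the mean $\mu$ and standard deviation $\sigma$ of the sequence, LAYER has excess regret at most*
$$\frac{r\sigma B_t}{\sqrt{q(1-q)}}\le\frac{r\sigma\sqrt t}{2}.$$
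*Suppose further that $\mu$ and $\sigma>0$ are fixed, and that*
$$a_0=\mu-\sigma\sqrt{\frac{c}{r-c}},\qquad b_0=\mu+\sigma\sqrt{\frac{r-c}{c}}$$
*lie in $(m,M)$. Then the minimax excess regret on sequences with this mean and standard deviation is $(1+o(1))\,r\sigma\sqrt{t/(2\pi)}$.*

The leading term does not depend on $c$, $m$ or $M$. Scarf's order, when it is nonzero, is the midpoint of $[a_0,b_0]$, and LAYER does all its learning inside this interval.

### FIXED

FIXED is LAYER without the learning option, so it orders the same amount in every period. For comparison we record the counterpart, for finite demand sequences, of the rate in [8].

**Theorem 4.3.** *If $1\le k=o(t)$, the best worst-case excess regret of a rule that chooses one order from the first $k$ moments is $\Theta(t/k)$. FIXED attains this rate.*

Theorems 4.2 and 4.3 are proved in Appendix C.

## 5 Comparisons

The comparisons below are computed from the theorems and involve no simulation.

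### 5.1 Number of Moments: $k$

| Moments announced | Best fixed rule | Best learner |
|---|---|---|
| $1\le k=o(\log t)$ | $\Theta(t/k)$ | $\sim V(t,0)$ |
| $k\sim\log_3t$ | $\Theta(t/\log t)$ | $\sim V(t,0)/2$ |
| $\log t\ll k\ll t$ | $\Theta(t/k)$ | $\sim V(t,0)\ln t/(2k)$ |
| $k\sim\sqrt t$ | $\Theta(\sqrt t)$ | $\Theta(\log t)$ |

A fixed rule needs order $\sqrt t$ moments to match a learner who is told none. This is a worst-case counterpart of the experimental finding of [10].

### 5.2 Mean and Standard Deviation

The default setting of [10] has $t=100$, $r=4$, $c=1$ and $[m,M]=[10,100]$. Here $B_{100}\approx1.72$, so the best guarantee without moments is about $620$. If the mean is announced together with a standard deviation of at most $15$, LAYER guarantees less than $239$ on every such sequence.

### 5.3 Moments or Buckets

The vendor might instead be told how many demands fall in each of $k+1$ equal buckets, which also takes $k$ numbers. Only the bucket containing the $q$-quantile then needs learning, and Claim A.1 gives excess regret at most $V(t,0)/(k+1)$. For $\log t\ll k\ll t$, moments are therefore worse than bucket counts by a factor of at least $(\frac12-o(1))\ln t$.

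## 6 Conclusion

For $k=o(t)$, exact knowledge of $k$ moments has the same worst-case value to a learner, to leading order, as shrinking the demand range by the factor $\tanh(\ln t/2k)$.

Some restriction on $k$ is needed, since $t$ moments determine the multiset of demands and hence $V(t,t)=0$. We have not determined $V(t,k)$ when $k/t$ tends to a constant in $(0,1)$. Our lower bounds also use real-valued demands. On a fixed finite grid, finitely many moments determine the histogram, and the dependence on the grid size remains open.

## A LAYER Operation and Bounds

### Definitions

An affine change of variable preserves knowledge of the first $k$ moments. In the appendices we therefore take demands and orders in $[-1,1]$, with loss
$$\ell(x,d)=q(d-x)_++(1-q)(x-d)_+.$$
Excess regret is $\sum_j\ell(x_j,d_j)-\min_u\sum_j\ell(u,d_j)$. Multiplying it by $r(M-m)/2$ restores the original units. Theorem 4.1 thus says that the normalized minimax value is $(2+o(1))B_t\tanh(\ln t/2k)$.

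Let $\overline F(z)$ and $\underline F(z)$ be the supremum and infimum of $F(z)$ over distribution functions on $[-1,1]$ with the announced moments. Put
$$\Delta(z)=\min\{(\overline F(z)-q)_+,\ (q-\underline F(z))_+\}.$$
Let $y_j(z)=\mathbf 1\{d_j\le z\}$ and $Y_j(z)=y_1(z)+\dots+y_j(z)$. Then $\underline F\le Y_t/t\le\overline F$. Finally, let
$$\Phi_j(Y)=\mathbb E\,(qt-Y-\mathrm{Bin}(t-j,q))_+.$$

### Algorithm LAYER

For each $z$, find the smallest of
$$t(\overline F(z)-q)_+,\qquad t(q-\underline F(z))_+,\qquad B_t,$$
breaking ties in this order. In the three cases respectively, set for all $j$
$$p_j(z)=1,\qquad p_j(z)=0,\qquad p_j(z)=\Phi_j(Y_{j-1}(z))-\Phi_j(Y_{j-1}(z)+1).$$
All these values lie in $[0,1]$. In period $j$, order $x_j=-1+\int_{-1}^1p_j(z)\,dz$. FIXED chooses between the first two cases only.

### Analysis

**Claim A.1.** *The excess regret of LAYER is at most $\int_{-1}^1\min\{B_t,t\Delta(z)\}\,dz$. That of FIXED is at most $t\int_{-1}^1\Delta(z)\,dz$.*

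*Proof.* We have
$$\ell(x,d_j)-\ell(-1,d_j)=\int_{-1}^x(y_j(z)-q)\,dz.$$
The integrand is nondecreasing. So among functions $p:[-1,1]\to[0,1]$ with integral $x+1$, the indicator of $[-1,x]$ minimizes $\int p\,(y_j-q)$. Hence
$$\ell(x_j,d_j)-\ell(-1,d_j)\le\int_{-1}^1 p_j(y_j-q)\,dz.$$
For any fixed order $u$,
$$\sum_j\big(\ell(u,d_j)-\ell(-1,d_j)\big)\ge-\int_{-1}^1(qt-Y_t)_+\,dz.$$
The excess regret is therefore at most $\int R(z)\,dz$, where
$$R=\sum_jp_j(y_j-q)+(qt-Y_t)_+.$$

In the first case $R=(Y_t-qt)_+\le t(\overline F-q)_+$. In the second, $R\le t(q-\underline F)_+$. In the third,
$$\Phi_{j-1}(Y_{j-1})=\Phi_j(Y_{j-1})-qp_j,\qquad \Phi_j(Y_j)=\Phi_j(Y_{j-1})-y_jp_j.$$
The sum in $R$ then telescopes, and $R=\Phi_0(0)=B_t$. ∎

### A.1 How Many Layers Must Be Learned

Call $[a,b]\subseteq[-1,1]$ a *$(k,\delta)$-gap* if two distribution functions on $[-1,1]$ with the same first $k$ moments satisfy $F_1(a)-F_2(b)\ge\delta$. Its *radius* is $(b-a)/2$. Let $g_k(\delta)$ be the supremum of these radii, or $0$ if there is no gap.

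If $a\le b$ and $\Delta(a),\Delta(b)>\delta$, then $\overline F(a)>q+\delta$ and $\underline F(b)<q-\delta$, so $[a,b]$ is a $(k,\delta)$-gap. Thus
$$|\{z:\Delta(z)>\delta\}|\le2g_k(\delta).\tag{1}$$
We bound narrow and wide gaps separately.

**Claim A.2.** *If a $(k,\delta)$-gap has radius $g\ge2/k$, then $\delta\le128e^4(kg)^2e^{-kg}$.*

*Proof.* We smooth with a Chebyshev window. Put $\beta=g-1/k$, and for $|\theta|\le\pi$ let
$$v(\theta)=\frac{\cos(\theta/2)}{\cos(\beta/2)},\qquad J(\theta)=U_k(v(\theta))^2,$$
where $U_k$ is the Chebyshev polynomial of the second kind. Since $U_k^2$ is even, $J$ is a nonnegative cosine polynomial of degree $k$.

For $g\le\theta\le\pi$, the inequality $\sin x\ge x/4$ on $[0,3\pi/4]$ gives
$$1-v^2\ge\sin\frac{\theta-\beta}2\,\sin\frac{\theta+\beta}2\ge\frac{\theta^2-\beta^2}{64}\ge\frac{\theta^2}{64kg}.$$
There $J\le1/(1-v^2)$, so $\int_{g\le|\theta|\le\pi}J\le128k$.

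For $|\theta|\le1/k$, put $\varphi=g/2-1/k\ge0$. Then
$$v\ge\sec\frac{\beta-|\theta|}2\ge\cosh\varphi.$$
The polynomial $U_k$ increases on $[1,\infty)$, and $U_k(\cosh\varphi)=\sum_{l=0}^ke^{(k-2l)\varphi}$. Keeping the terms with $l\le1/g$ gives $U_k(v)\ge g^{-1}e^{kg/2-2}$. Hence $\int J\ge2e^{kg-4}/(kg^2)$.

A random variable $Z$ with density proportional to $J$ therefore satisfies
$$\eta:=\Pr(|Z|>g)\le64e^4(kg)^2e^{-kg}.$$

Let $X_i$ have distribution $F_i$, and let $\Theta_i=\pm\arccos X_i$ with a fair sign, where $X_i$, the sign and $Z$ are independent. The Fourier coefficients of $\Theta_1$ and $\Theta_2$ agree up to order $k$, and those of $Z$ vanish beyond order $k$. So $\cos(\Theta_1+Z)$ and $\cos(\Theta_2+Z)$ have the same law. Since $|\cos(\Theta_i+Z)-X_i|\le|Z|$,
$$F_1(a)\le\Pr(\cos(\Theta_1+Z)\le a+g)+\eta\le F_2(b)+2\eta.\qquad∎$$

For a finite union $E$ of nondegenerate compact intervals, let $G_E(\cdot,w)$ be the Green function of its complement in the Riemann sphere, with pole at $w$. We use its conformal invariance and the following classical fact [12, §5.5]. The Fekete polynomials $Q_n$ of $E$ have degree $n$, have all their zeros in $E$, and satisfy
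$$\frac1n\ln\frac{|Q_n(z)|}{\max_E|Q_n|}\longrightarrow G_E(z,\infty)\tag{2}$$
locally uniformly off $E$.

**Claim A.3.** *Let $E=[-1,a]\cup[b,1]$ with $-1<a<b<1$, and let $g=(b-a)/2$. Then $G_E(s,\infty)\ge\operatorname{artanh}g$ for some $s\in(a,b)$.*

*Proof.* Take $s=\tanh(\frac12(\operatorname{artanh}a+\operatorname{artanh}b))$. The map $x\mapsto(x-s)/(1-sx)$ sends $s$ to $0$, $\infty$ to $-1/s$, and $E$ to a symmetric set $E'=[-1,-h]\cup[h,1]$. (Read $1/0$ as $\infty$.) Inverting the map at $\pm h$ gives
$$g=\frac{h(1-s^2)}{1-s^2h^2}\le h.$$
Comparing poles and boundary values shows that
$$G_{[h^2,1]}(z^2,s^{-2})=G_{E'}(z,1/s)+G_{E'}(z,-1/s).$$
At $z=0$ the two terms on the right are equal, by symmetry. The map $w\mapsto(1-s^2)w/(1-s^2w)$ fixes $0$ and $1$, sends $s^{-2}$ to $\infty$, and sends $h^2$ to $gh$. The explicit Green function of an interval now gives
$$G_E(s,\infty)=\tfrac12G_{[gh,1]}(0,\infty)=\operatorname{artanh}\sqrt{gh}\ge\operatorname{artanh}g.\qquad∎$$

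**Claim A.4.** *For every $\epsilon>0$ there is a $\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and all $k\ge1$,*
$$g_k(\delta)\le(1+\epsilon)\tanh\frac{\ln(1/\delta)}k.$$

*Proof.* Otherwise there is a sequence of $(k,\delta)$-gaps with $\delta\to0$ and radii $g>(1+\epsilon)\tanh\lambda$, where $\lambda=\ln(1/\delta)/k$. Since $g\le1$, the values $\lambda$ are bounded, so $k\to\infty$. Pass to a subsequence on which $\lambda\to\lambda^*$ and the endpoints converge.

If $\lambda^*=0$, Claim A.2 gives $g\le(1+o(1))\lambda=(1+o(1))\tanh\lambda$, a contradiction.

If $\lambda^*>0$, the gaps eventually all contain a fixed interval $[a,b]\subset(-1,1)$ of radius $g^*>\tanh\lambda^*$. The function $H=F_1-F_2$ is at least $\delta$ on $[a,b]$, and $|H|\le1$. Integration by parts shows that $H$ is orthogonal on $[-1,1]$ to all polynomials of degree below $k$. With $E=[-1,a]\cup[b,1]$ and $n=\lfloor(k-1)/2\rfloor$, this gives
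$$0=\int_{-1}^1HQ_n^2\ge\delta\int_a^bQ_n^2-2\max_EQ_n^2.$$
Applying (2) on arbitrarily small fixed neighborhoods of the point $s$ of Claim A.3, we obtain $\lambda^*\ge G_E(s,\infty)\ge\operatorname{artanh}g^*$. This is again a contradiction. ∎

*Proof of the upper bound in Theorem 4.1.* Fix $\epsilon>0$. For large $t$ we have $B_t/t\le\delta_0$. By Claim A.1, (1) and Claim A.4, the excess regret is at most
$$B_t\int_0^1\big|\{\Delta>vB_t/t\}\big|\,dv\le2(1+\epsilon)B_t\int_0^1\tanh\frac{\ln(t/(vB_t))}k\,dv.$$
By concavity of $\tanh$ on $[0,\infty)$, this is at most
$$2(1+\epsilon)B_t\tanh\frac{1+\ln(t/B_t)}k.$$
Finally, $1+\ln(t/B_t)=\frac12\ln t+O(1)$, and $\tanh(\kappa x)\le\kappa\tanh x$ for $\kappa\ge1$ and $x\ge0$. Let $\epsilon\to0$. ∎

## B Adversary Operation and Bounds

### Definitions

Let $q_*=\min\{q,1-q\}$ and $W=\lceil\sqrt t\ln t\rceil$. For each large $t$, fix announced moments, an integer $n=o(t)$, and points $a_0\le a<b\le b_0$ in $[-1,1]$ with
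$$b_0-a_0\le2(b-a),\qquad b-a\ge1/t.$$
Call an integer $N$ *typical* if $|N-q(t-n)|\le W-1$. A *completion* of $N$ consists of two lists:

- a low list of $\lfloor qn\rfloor$ demands in $[-1,a]$, ending with $W$ copies of $a_0$;
- a high list of $n-\lfloor qn\rfloor$ demands in $[b,1]$, ending with $W$ copies of $b_0$.

We require that the lists, together with $N$ copies of $a_0$ and $t-n-N$ copies of $b_0$, have exactly the announced moments.

### The Adversary

The adversary has a coin that shows heads with probability $q$. In each of the first $t-n$ periods he tosses it, and plays $a_0$ on heads and $b_0$ on tails. Let $N$ be the number of heads.

If $N$ is typical, he takes a completion of $N$. He keeps tossing, and plays the next low entry on heads and the next high entry on tails. Once either list is exhausted he plays the rest of the other. We call these last periods *forced*.

If $N$ is not typical, he does the same with lists of the same lengths consisting only of $a_0$ and only of $b_0$. These sequences may violate the announcement, and we discard them at the end. We extend the vendor's algorithm to them arbitrarily.

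### Analysis

**Claim B.1.** *Suppose every typical $N$ has a completion. Then every algorithm has expected excess regret at least $(1-o(1))(b-a)B_t$ on some sequence with the announced moments.*

*Proof.* Let $u=(a+b)/2$ and $y_j=\mathbf 1\{d_j\le a\}$. No demand lies in $(a,b)$, so the total loss of a fixed order is linear on $[a,b]$, with slope
$$\sum_j(y_j-q)=N+\lfloor qn\rfloor-qt.$$
STOPT therefore beats $u$ by at least $\frac{b-a}2(|N-q(t-n)|-1)$. The expectation of this quantity is $(b-a)(B_{t-n}-\frac12)$.

We next bound the algorithm's advantage over $u$. By convexity,
$$\ell(x_j,d_j)-\ell(u,d_j)\ge(x_j-u)(y_j-q).$$
Whether a period is forced is determined by the past. In an unforced period the right side has conditional mean zero.

Let $\tau$ be the number of forced periods. If $\tau\le W$, every forced demand is $a_0$ or $b_0$, and the algorithm gains at most $2(b-a)\tau$ over $u$ in those periods. In any case it gains at most $2t$.

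Imagine that all $n$ tosses of the second stage are made, and let $Z_i$ be the number of heads among the first $i$, minus $qi$. If the low list runs out first, then $Z_{n-\tau}\ge q\tau-1$. Otherwise $Z_{n-\tau}\le-(1-q)\tau$. Thus
$$\tau\le\frac{1+\max_{i\le n}|Z_i|}{q_*}.$$
Doob's inequality gives $\mathbb E\tau\le(1+\sqrt n)/q_*=o(\sqrt t)$. Hoeffding's maximal inequality shows that the events "$\tau>W$" and "$N$ is not typical" have probability $e^{-\Omega(\ln^2t)}$.

Excess regret never exceeds $2t$. Its expectation restricted to typical $N$ is therefore at least
$$(b-a)\big(B_{t-n}-\tfrac12-2\mathbb E\tau\big)-4t\,e^{-\Omega(\ln^2t)}=(1-o(1))(b-a)B_t.$$
Some sequence with typical $N$ attains at least this value. ∎

### B.1 Hiding an Imbalance from the Moments

For $\gamma>0$, put $g=\tanh\gamma$. Call a signed measure $\nu$ on $[g,1]$ a *$k$-disguise* if its total mass is $1$ and its odd moments of order at most $k$ vanish. Its mirror image $\check\nu$ on $[-1,-g]$ then has the same moments of orders $0,\dots,k$. Exchanging $\nu$ for $\check\nu$ thus moves one unit of mass across the gap without changing those moments. We write $\|\nu\|$ for the total variation norm.

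**Claim B.2.** *Let $h=\lceil k/2\rceil$. For every $\gamma>0$ there is a $k$-disguise with*
$$\|\nu\|\le4(1+4h\gamma)\Big(1+\ln\Big(1+\frac1{4\gamma}\Big)\Big)e^{2h\gamma}.$$
*For $\gamma=1/k$ there is one with $\|\nu\|\le104e^6$.*

*Proof.* Put $\rho=e^{-2\gamma}$. The function
$$x(\theta)=\frac{|1-\rho e^{\mathrm i\theta}|}{1+\rho}$$
maps $[0,\pi]$ onto $[g,1]$, and its square is a cosine polynomial of degree one. Let $\phi$ be a cosine polynomial whose frequencies are all at least $h$. Consider the image under $x$ of
$$\frac{\phi(\theta)\,d\theta}{\pi|1-\rho e^{\mathrm i\theta}|}.\tag{3}$$
Its moment of order $2l+1\le k$ is proportional to $\int_0^\pi\phi\,x^{2l}\,d\theta$, which vanishes because $l<h$. If its mass is nonzero, dividing by the mass gives a $k$-disguise.

Let $f_l$ be the mass of (3) for $\phi=\cos l\theta$. Expand $(1-z)^{-1/2}=\sum_j\alpha_jz^j$, where $\alpha_j=4^{-j}\binom{2j}j$. Then
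$$f_l=\rho^l\sum_{j\ge0}\alpha_j\alpha_{j+l}\rho^{2j}.$$
The $\alpha_j$ decrease, and $1/(4j)\le\alpha_j^2\le1/j$ for $j\ge1$. Hence
$$f_0\le1+\ln\frac1{1-\rho^2}\le1+\ln\Big(1+\frac1{4\gamma}\Big).$$
For $l\ge1$, Jensen's inequality with the weights $(1-\rho^2)\rho^{2j}$ gives
$$f_l\ge\frac{\rho^l}4\sum_{j\ge0}\frac{\rho^{2j}}{j+l}\ge\frac{\rho^l}{4(l(1-\rho^2)+\rho^2)}\ge\frac{e^{-2l\gamma}}{4(1+4l\gamma)}.$$
The choice $\phi=\cos h\theta$ has $\|\nu\|\le f_0/f_h$, which proves the first bound.

For $\gamma=1/k$, take
$$\phi=\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)\cos\big((2k+j)\theta\big).$$
The mass of (3) is then at least $ke^{-6}/52$. This $\phi$ is $\cos2k\theta$ times the Fejér kernel, which is nonnegative with mean one. So the total variation of (3) is at most $1/(1-\rho)\le2k$. ∎

Kane [6, Proposition 20] proved the following, stated here for polynomials on a compact interval $I$. Let $\xi$ be a probability measure on $I$, and let $\kappa$ be the supremum of $\operatorname{Var}_I(P)/\int P\,d\xi$ over nonzero polynomials of degree at most $k$ that are nonnegative on $I$. Here $\operatorname{Var}_I$ is the total variation of a function. Then for every integer $L>\kappa/2$ there are $L$ points of $I$, not necessarily distinct, whose uniform distribution has the same first $k$ moments as $\xi$.

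Let $\omega_I$ be the arcsine probability measure on $I$.

**Claim B.3.** *If a measure $\Lambda\ge4k\,\omega_I$ on $I$ has integer mass $L$, then some $L$ points $z_i\in I$ satisfy $\sum_iz_i^l=\int z^l\,d\Lambda$ for $0\le l\le k$.*

*Proof.* Bernstein's $L^1$ inequality [15, Chapter X] says that $\|T'\|_1\le k\|T\|_1$ for trigonometric polynomials of degree at most $k$. After a cosine substitution it gives, for $P\ge0$ of degree at most $k$,
$$\operatorname{Var}_I(P)\le\pi k\int P\,d\omega_I\le\int P\,d\Lambda.$$
So $\kappa\le L$ for $\xi=\Lambda/L$, and Kane's result applies. ∎

**Claim B.4.** *Let $\nu$ be a $k$-disguise and $A$ a positive integer. Suppose that $K=\lceil A\|\nu\|+4k\rceil\le q_*t-1$. Then there are multisets $S_w$ of $t$ demands, one for each integer $|w|\le A$, with the following properties.*

1. *All $S_w$ have the same first $k$ moments.*
2. *Exactly $\lfloor qt\rfloor+w$ elements of $S_w$ lie in $[-1,-g]$, and the rest lie in $[g,1]$.*
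3. *$S_w$ contains at least $\lfloor qt\rfloor-K$ copies of $-g$ and at least $t-\lfloor qt\rfloor-K$ copies of $g$.*

*Proof.* Let $\Lambda=A|\nu|+(K-A\|\nu\|)\,\omega_{[g,1]}$. The measures $\Lambda\pm w\nu$ dominate $4k\,\omega_{[g,1]}$ and have masses $K\pm w$. Apply Claim B.3 to $\Lambda-w\nu$ and to the mirror image of $\Lambda+w\nu$.

The resulting $2K$ points have as their first $k$ power sums the moments of $\Lambda+\check\Lambda+w(\check\nu-\nu)$, which do not depend on $w$. Add $\lfloor qt\rfloor-K$ copies of $-g$ and $t-\lfloor qt\rfloor-K$ copies of $g$. ∎

*Proof of the lower bound in Theorem 4.1.* Fix $\epsilon\in(0,1)$ and put
$$\gamma=\frac{(1-\epsilon)\ln t}{2(k+1)},\qquad g=\tanh\gamma.$$
For large $t$ we have $\gamma\ge g\ge1/t$. Claim B.2 gives a disguise with $\|\nu\|=O(t^{(1-\epsilon)/2}\ln^2t)$. Apply Claim B.4 with $A=W$. Its hypothesis holds because
$$K=O(t^{1-\epsilon/2}\ln^3t+k)=o(t).$$
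Announce the common moments of the $S_w$, and take
$$a_0=a=-g,\qquad b_0=b=g,\qquad n=\lceil(K+2W)/q_*\rceil=o(t).$$

Given a typical $N$, let $w=N+\lfloor qn\rfloor-\lfloor qt\rfloor$. Then $|w|\le W$. Remove $N$ copies of $-g$ and $t-n-N$ copies of $g$ from $S_w$. By property 3 this is possible, and at least $q_*n-K-W\ge W$ copies of each value remain. By property 2, exactly $\lfloor qn\rfloor$ of the remaining $n$ demands are low. They can therefore be arranged into a completion of $N$.

Claim B.1 now gives the lower bound
$$(2-o(1))B_t\tanh\gamma\ge(2-o(1))(1-\epsilon)B_t\tanh\frac{\ln t}{2(k+1)}.$$
The last factor is $(1-o(1))\tanh(\ln t/2k)$. Indeed, for $k\le\sqrt{\ln t}$ both tend to $1$, and for larger $k$ their ratio is at least $k/(k+1)$ by concavity. Let $\epsilon\to0$. ∎

## C Two Moments, and Fixed Orders

### Bounds for a Given Mean and Standard Deviation

*Proof of Theorem 4.2.* We work in normalized units. Cantelli's inequality gives $\overline F(z)\le q$ for $z<a_0$ and $\underline F(z)\ge q$ for $z>b_0$. Hence $\Delta$ vanishes outside $[a_0,b_0]$. This interval has length $\sigma/\sqrt{q(1-q)}$, and Claim A.1 gives the upper bound.

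For the lower bound, take $n=\lfloor t^{3/4}\rfloor$, $a=a_0+\epsilon$ and $b=b_0-\epsilon$, with $\epsilon>0$ small and fixed. The distribution with mass $q$ at $a_0$ and $1-q$ at $b_0$ has mean $\mu$ and standard deviation $\sigma$.

Let $N$ be typical. The first stage and the prescribed ends of the lists account for $t-n+2W$ demands. Of these, $q(t-n+2W)+O(W)$ equal $a_0$ and the rest equal $b_0$. The announcement therefore holds exactly if the other $n-2W$ demands have a certain mean $\mu'=\mu+O(W/n)$ and standard deviation $\sigma'=\sigma+O(W/n)$.

A fraction $q'=(\lfloor qn\rfloor-W)/(n-2W)=q+o(1)$ of these demands must be low. Give the low and high ones the respective values
$$\mu'-\sigma'\sqrt{\frac{1-q'}{q'}},\qquad \mu'+\sigma'\sqrt{\frac{q'}{1-q'}}.$$
This produces the required mean and standard deviation. The two values tend to $a_0$ and $b_0$ uniformly over typical $N$, so for large $t$ they lie in $[-1,a]$ and $[b,1]$. Thus every typical $N$ has a completion.

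Claim B.1 gives the lower bound $(1-o(1))(b_0-a_0-2\epsilon)B_t$. Let $\epsilon\to0$. ∎

### Bounds of FIXED

*Proof of Theorem 4.3.* Claim A.2 implies $g_k(\delta)\le(C+2\ln(1/\delta))/k$ for $0<\delta\le1$, with an absolute constant $C$. By Claim A.1 and (1), FIXED has excess regret at most
$$2t\int_0^1g_k(\delta)\,d\delta=O(t/k).$$

Conversely, take $\gamma=1/k$ and the second disguise of Claim B.2. Apply Claim B.4 with $A=\lfloor q_*t/(208e^6)\rfloor$, which is allowed for large $t$ because $k=o(t)$.

On $[-g,g]$, the total loss has slope at least $A-1$ for $S_A$ and at most $-A$ for $S_{-A}$. By convexity, any fixed order $x\ge0$ has excess regret at least $g(A-1)$ on $S_A$, and any fixed order $x\le0$ has at least that much on $S_{-A}$. The two multisets have the same moments, and $g(A-1)=\Omega(t/k)$. A fixed order never has negative excess regret, so randomizing the choice saves at most a factor of two in this bound. ∎
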